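# Iterative Refinement for Semidefinite Optimization Needs $\Theta(\sqrt n\log(1/\epsilon))$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Refinement (IR) builds a precise solution of a semidefinite optimization (SDO) problem from calls to a limited-precision solver. We determine how many calls are needed. Consider any deterministic algorithm that accesses the constraints through Newton systems, with scalings and right-hand sides of its own choice and with unlimited computation between the solves. We prove that it needs $\Omega(\sqrt n\log(1/\epsilon))$ solves to reach relative accuracy $\epsilon\ge 2^{-\sqrt n}$ on problems of order $n$. This holds even with exact solves, orthonormal constraints and a perfectly centered starting point. The iteration bound of short-step Interior Point Methods is therefore optimal up to a constant factor in this model. For linear optimization, we prove that $\Omega(\sqrt n)$ solves are needed already for constant accuracy. We deduce that, in the same range of $\epsilon$, the best deterministic IR scheme makes $\Theta(\sqrt n\log(1/\epsilon))$ calls to an SDO oracle of fixed relative precision.

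**Keywords:** Iterative Refinement, Semidefinite Optimization, Interior Point Methods, Oracle Complexity

## 1 Introduction

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices with inner product $X\bullet S=\operatorname{tr}(XS)$. A linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, a vector $b$ and a matrix $C$ define the SDO pair

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\tag{P}$$

$$\max\{b^\top y:\ \mathcal A^*y+S=C,\ S\succeq0\}.\tag{D}$$

Restricting all matrices to be diagonal gives linear optimization (LO).

From a centered start, Interior Point Methods (IPMs) reduce the duality gap by a factor $\epsilon$ with $O(\sqrt n\log(1/\epsilon))$ Newton systems [1, 2]. The same count holds when these systems are solved inexactly, as in Quantum IPMs (QIPMs) [3].

Mohammadisiahroudi, Augustino, Sampourmahani and Terlaky [4] introduced an IR method for SDO that needs only $O(\log\log(1/\epsilon))$ refining problems. However, the number of IPM iterations spent on each refining problem grows during the run. They asked whether a better initialization, or a different inexact solver, can keep this number bounded and so make the total cost doubly logarithmic.

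A negative answer has to cover every way of reusing earlier solves, including warm starts, rescaling, extrapolation and leaving the central path. We therefore treat the solver as an oracle and bound the information that its answers can contain.

### 1.1 Related work

**Iterative refinement.** IR for LO was developed by Gleixner, Steffy and Wolter [5], and its limited-precision oracle model by Gleixner and Steffy [6]. The SDO scheme of [4] has since been carried over to second-order cones [7]. Superlinear convergence of IPMs for SDO is studied in [8]. Such convergence concerns one instance as $\epsilon\to0$, whereas we bound the worst case for given $n$ and $\epsilon$.

**Lower bounds for IPMs.** Todd and Ye [9] proved an $\Omega(n^{1/3})$ bound for a class of long-step primal-dual methods. Nesterov and Todd [10] bounded the number of short steps by Riemannian distance. Deza, Nematollahi and Terlaky [11] constructed central paths with $\sqrt n$ sharp turns, up to logarithmic factors. Allamigeon et al. [12] constructed paths with exponentially many turns when the data have exponential bit size. Each of these results restricts the steps or the region in which the iterates lie. Our model restricts only the access to $\mathcal A$.

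**Oracle complexity.** We use a resisting oracle in the sense of Nemirovski and Yudin [13]. Arjevani, Shamir and Shiff [14] did so for second-order minimization of smooth functions. In our setting the algorithm chooses the metric of each solve, and a different adversary is needed.

Richer access to $\mathcal A$ can reduce the iteration count when $m$ is small. Lee and Sidford [15] use randomization to solve LO with $\widetilde O(\sqrt m\log(1/\epsilon))$ linear systems. Song and Zhang [16] obtain $\widetilde O(\sqrt m)$ iterations for SDO with a barrier that depends on $\mathcal A$.

### 1.2 Contributions of this paper

- **A tight lower bound for SDO.** Every deterministic algorithm needs $\Omega(\min\{\sqrt n\log(1/\epsilon),\,n\})$ Newton systems, even to estimate the optimal value (Theorem 3). Instances with $m=n$ constraints suffice. To our knowledge, this is the first matching bound that places no restriction on the iterates, scalings or step lengths.
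- **A lower bound for LO.** Constant accuracy requires $\Omega(\sqrt n)$ Newton systems (Theorem 2).
- **The complexity of IR.** With an SDO oracle of relative precision $10^{-2}$, the optimal number of calls is $\Theta(\sqrt n\log(1/\epsilon))$ for $2^{-\sqrt n}\le\epsilon\le1/6$ (Theorem 4).
- **An adversary that is independent of the scaling.** We exhibit a configuration of six primal-dual pairs such that no single Newton system can exclude all six (Theorem 1).

Section 2 defines the model, and Section 3 constructs the adversary. Section 4 proves the lower bounds, Section 5 applies them to IR, and Section 6 concludes.

## 2 Preliminaries

We write $\mathbb E=\mathcal S^n$ for SDO. For LO, $\mathbb E$ is the space of diagonal matrices, identified with $\mathbb R^n$. In both cases $N=\dim\mathbb E$. The norm $\|\cdot\|$ is the Frobenius norm, and all constants in $O(\cdot)$ are absolute.

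### 2.1 Instances and Queries

**Definition 1.** An instance is *normalized* if $\mathcal A\mathcal A^*$ is the identity, $C=I$ and $b=\mathcal AI$.

Put $V=\ker\mathcal A$. The optimal value of a normalized instance is

$$z(V)=\min\{\operatorname{tr}X: X\in I+V,\ X\succeq0\}=\max\{n-\operatorname{tr}S: S\in I+V^\perp,\ S\succeq0\}\in[0,n].\tag{1}$$

The pair $X=S=I$ lies on the central path and has duality gap $n$.

**Definition 2.** A *Newton query* consists of $R\in\mathbb E$ and a linear map $H:\mathbb E\to\mathbb E$ with $Z\bullet HZ>0$ for all $Z\ne0$. The map need not be symmetric. The answer is the unique solution of

$$Hu+v=R,\qquad u\in V,\quad v\in V^\perp,\tag{2}$$

together with $\mathcal Av$. A *product query* is a vector $y\in\mathbb R^m$, and its answer is $\mathcal A^*y$.

System (2) is square. It is nonsingular because $R=0$ forces $u\bullet Hu=0$. It is the orthogonal subspaces system of [3, 4] with an arbitrary scaling, and it includes the following operations:

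- The NT and HKM directions, and every Monteiro–Zhang direction at points where the symmetrized product of $X$ and $S$ is positive semidefinite [17].
- Infeasible steps. The known offsets $I-X$ and $I-S$ can be moved into $R$.
- Weighted least-squares problems over $V$ or $V^\perp$.
- The product $\mathcal AR$, obtained by taking $H$ to be the identity.

**Computational cost.** An algorithm knows $n,m,\epsilon$, chooses its queries adaptively, and pays nothing for other computation. Let $q_{\rm SDO}(n,m,\epsilon)$ be the least worst-case number of queries with which a deterministic algorithm estimates $z(V)$ within $\epsilon n$ on all normalized instances. Define $q_{\rm LO}$ in the same way.

A feasible pair with gap at most $\epsilon n$ yields such an estimate. Lower bounds for exact answers also apply to inexact solvers, which are allowed to return the exact answer.

### 2.2 Frames and Central Pairs

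For an invertible $G$ and $\mu>0$, the *frame* $(G,\mu)$ sends a primal matrix $Z$ to $G^{-1}ZG^{-\top}$ and a dual matrix $Z$ to $G^\top ZG/\mu$. It preserves definiteness and divides every inner product of a primal and a dual matrix by $\mu$.

A pair $X,S\succ0$ is *$\mu$-central* if $XS=\mu I$. Feasibility is not required. In its *own frame* $(X^{1/2},\mu)$, such a pair becomes $(I,I)$.

We use the standard smoothing parametrization of complementarity. For $\nu\ge0$ let $\varphi(Z)=(\nu I+Z^2)^{1/2}$. The positive semidefinite pairs with $XS=\nu I$ are exactly the pairs $(\varphi(Z)+Z,\ \varphi(Z)-Z)$.

Given a subspace $V$ with orthogonal projector $\Pi$, and matrices $X_0,S_0$, define

$$T(Z)=\Pi^\perp(X_0-\varphi(Z))+\Pi(\varphi(Z)-S_0).\tag{3}$$

The pair $(X,S)$ belonging to $Z$ has *residual*

$$\big(\operatorname{dist}(X,X_0+V)^2+\operatorname{dist}(S,S_0+V^\perp)^2\big)^{1/2}=\|Z-T(Z)\|.\tag{4}$$

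A Lipschitz constant of a scalar function is also a Frobenius Lipschitz constant of the associated function of symmetric matrices. Since $\Pi-\Pi^\perp$ is orthogonal, $T$ is nonexpansive. For $\nu=1$ it is $\frac12$-Lipschitz on the ball $\|Z\|\le\frac12$.

**Lemma 1.** Let $\nu=1$ and $\|X_0-I\|,\|S_0-I\|\le\eta\le\frac14$. Then $T$ has a fixed point with $\|Z\|\le2\eta$. The corresponding pair satisfies $X\in X_0+V$, $S\in S_0+V^\perp$, $XS=I$ and $\|X-I\|,\|S-I\|\le3\eta$.

*Proof.* We have $\|\varphi(Z)-I\|\le\|Z\|^2/2$. Hence $\|Z\|\le2\eta$ implies $\|T(Z)\|\le\sqrt2\eta+2\eta^2\le2\eta$. Brouwer's theorem gives the fixed point. The remaining claims follow from (4) and $2\eta+2\eta^2\le3\eta$. ∎

## 3 A Resisting Oracle for SDO

The adversary keeps a *record* $(\mathcal U,\mathcal W,J)$. It consists of mutually orthogonal subspaces $\mathcal U,\mathcal W\subseteq\mathbb E$ and a linear isometry $J:\mathcal W\to\mathbb R^m$. A normalized instance *extends* the record if $\mathcal U\subseteq V$, $\mathcal W\subseteq V^\perp$ and $\mathcal A|_{\mathcal W}=J$.

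If $u\in\mathcal U$, $v\in\mathcal W$ and $Hu+v=R$, then $(u,v,Jv)$ is the correct answer to $(H,R)$ for every extension. Likewise, $w\in\mathcal W$ is the correct answer to the product query $Jw$.

**Definition 3.** For $X,S\succ0$ write $x=X-I$ and $s=S-I$. The pair is *admissible* if $x\perp\mathcal W$ and $s\perp\mathcal U$. Put

$$\Gamma=x\bullet s,\qquad \Delta=n-\operatorname{tr}X-\operatorname{tr}S=\Gamma-X\bullet S.\tag{5}$$

Admissibility says that the record allows $X$ to be primal feasible, and also allows $S$ to be dual feasible. If $\Delta>0$, no instance makes both feasible.

**Lemma 2.** Suppose $\dim\mathcal U,\dim\mathcal W<\min\{m,N-m\}$ and $(X,S)$ is admissible. Then the record has two extensions whose optimal values differ by at least $\Delta$.

*Proof.* Choose subspaces $V^0,V^1$ of dimension $N-m$ with

$$\mathcal U+\mathbb Rx\subseteq V^0\subseteq\mathcal W^\perp,\qquad \mathcal U\subseteq V^1\subseteq(\mathcal W+\mathbb Rs)^\perp.$$

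In each case, extend $J$ to an isometry from the orthogonal complement onto $\mathbb R^m$. By (1), $z(V^0)\le\operatorname{tr}X$ and $z(V^1)\ge n-\operatorname{tr}S$. ∎

A well-chosen query can exclude a given admissible pair with $\Delta>0$. The next theorem shows that it cannot exclude six suitably arranged pairs at once. The hypothesis does not involve $H$.

**Theorem 1.** Let $\mathcal U\perp\mathcal W$ and $\dim\mathcal U+\dim\mathcal W\le N-3$. For $i\in\mathbb Z_6$ let $x_i\perp\mathcal W$ and $s_i\perp\mathcal U$. Suppose that, for some $\gamma>0$,

$$x_i\bullet s_j\ge13\gamma\quad\text{if }j=i\pm1,\qquad 0<x_i\bullet s_j\le\gamma\quad\text{otherwise}.\tag{6}$$

Then for every Newton query $(H,R)$ there are an index $i$ and $u,v\in\mathbb E$ with

$$Hu+v=R,\qquad u\bullet v=0,\qquad u\perp\mathcal W+\mathbb Rs_i,\qquad v\perp\mathcal U+\mathbb Rx_i.$$

*Proof.* **Step 1: the possible answers lie in a ball.** On $\mathcal K=\mathcal W^\perp\times\mathcal U^\perp$ consider the symmetric bilinear form

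$$[(u,v),(u',v')]=u\bullet v'+u'\bullet v.$$

Its radical is $\mathcal U\times\mathcal W$, and its signature is $(N_0,N_0)$ with $N_0=N-\dim\mathcal U-\dim\mathcal W\ge3$.

Let $\mathcal L=\{(u,v)\in\mathcal K:Hu+v=R\}$. This affine space is nonempty, by (2) with $V=\mathcal U$. Its direction space $\mathcal L_0$ has dimension at least $N_0$. On $\mathcal L_0$ the quadratic form equals $-2u\bullet Hu$, so it is negative definite there.

Hence $\mathcal L_0$ is a maximal negative definite subspace. It follows that $\mathcal K=\mathcal L_0\oplus\mathcal P$, where the summands are orthogonal for the form and the form is positive semidefinite on $\mathcal P$. On either summand write $|w|=|[w,w]|^{1/2}$. If $r$ is the point of $\mathcal L\cap\mathcal P$, then

$$\mathcal B:=\{z\in\mathcal L:[z,z]\ge0\}=\{r+w:\ w\in\mathcal L_0,\ |w|\le|r|\}.$$

It suffices to find $i$ and $(u,v)\in\mathcal B$ with $u\bullet s_i=v\bullet x_i=0$. Indeed, these two equations then hold on a line in $\mathcal L$ through that point, since $N_0\ge3$. Along the line $u\bullet v$ tends to $-\infty$, so it vanishes somewhere.

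**Step 2: separation.** Suppose that no such $i$ exists. For each $i$, the image of $\mathcal B$ under $(u,v)\mapsto(v\bullet x_i,u\bullet s_i)$ is compact and convex and misses the origin. So there are $\alpha_i,\beta_i\in\mathbb R$ such that $z_i=(\alpha_ix_i,\beta_is_i)\in\mathcal K$ satisfies $[z_i,z]>0$ for all $z\in\mathcal B$.

Write $z_i=p_i+w_i$ with $p_i\in\mathcal P$ and $w_i\in\mathcal L_0$. Minimizing over $\mathcal B$ gives $[p_i,r]>|w_i||r|$. In particular $|r|>0$, by Cauchy–Schwarz on $\mathcal P$.

Decompose $p_i=\tau_ir/|r|+g_i$ with $[g_i,r]=0$. Then $\tau_i>|w_i|$, and

$$2\alpha_i\beta_i\,x_i\bullet s_i=[z_i,z_i]=\tau_i^2-|w_i|^2+|g_i|^2>|g_i|^2.$$

Consequently,

$$\alpha_i\beta_i>0,\qquad |g_i|^2\le2\gamma\alpha_i\beta_i.\tag{7}$$

From now on we use only (7), which is preserved when $z_i$ is multiplied by a nonzero scalar.

**Step 3: two opposite edges.** Choose $\rho>0$ and a set $\mathcal I$ of three indices such that $\beta_i/\alpha_i\le\rho$ on $\mathcal I$ and $\beta_i/\alpha_i\ge\rho$ off $\mathcal I$. Rescale the $z_i$ so that $\alpha_i=1$ on $\mathcal I$ and $\beta_i=\rho$ off $\mathcal I$. Then $0<\alpha_i\le1$ and $0<\beta_i\le\rho$ for all $i$.

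Up to a symmetry of the hexagon, $\mathcal I$ is $\{1,2,3\}$, $\{1,2,4\}$ or $\{1,3,5\}$. In every case, each of the edges $\{0,1\}$ and $\{3,4\}$ has exactly one end in $\mathcal I$.

Put $y=z_0+z_1$ and $y'=z_3+z_4$. Since $[z_i,z_j]=\alpha_i\beta_j\,x_i\bullet s_j+\alpha_j\beta_i\,x_j\bullet s_i$, condition (6) gives

$$[y,y]\ge26\gamma\rho,\qquad [y',y']\ge26\gamma\rho,\qquad 0\le[y,y']\le8\gamma\rho.$$

Choose $a,a'$ with $a^2+a'^2=1$ so that $z=ay+a'y'$ satisfies $[z,r]=0$. The bounds above give $[z,z]\ge18\gamma\rho$.

On the other hand, $z$ has no component along $r$, and its component in $\mathcal L_0$ contributes a nonpositive amount to $[z,z]$. By (7),

$$[z,z]\le|a(g_0+g_1)+a'(g_3+g_4)|^2\le8\gamma\rho(|a|+|a'|)^2\le16\gamma\rho.$$

This is a contradiction. ∎

> **Algorithm 1: Resisting oracle**
>
> Start with $\mathcal U=\mathcal W=\{0\}$ and a pair $X,S\succ0$.
>
> **On a Newton query $(H,R)$:**
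> 1. From $(X,S)$, construct six admissible pairs $(X_i,S_i)$ satisfying (6).
> 2. Take $i,u,v$ from Theorem 1. Add $u$ to $\mathcal U$ and $v$ to $\mathcal W$, extend $J$, and answer $(u,v,Jv)$.
> 3. Replace $(X,S)$ by $(X_i,S_i)$. In the SDO case, recenter it.
>
> **On a product query $y$:** Write $y=Jw+y'$ with $w\in\mathcal W$ and $y'\perp J\mathcal W$. If $y'\ne0$, add a unit matrix $v\perp\mathcal U+\mathcal W+\mathbb Rx$ to $\mathcal W$ and set $Jv=y'/\|y'\|$. Answer $J^{-1}y$.

After $t$ queries, the two subspaces are orthogonal and have dimension at most $t$, and the current pair is admissible. It remains to implement Steps 1 and 3 while keeping $\Delta$ large.

## 4 Lower Bounds on the Number of Newton Systems

The six pairs are built from *spikes* of height about $\sqrt n$ in six orthogonal directions $e_0,\dots,e_5$. The matrix $X_i$ receives a spike along $e_i$, and $S_i$ receives spikes along $e_{i-1}$ and $e_{i+1}$. Two coinciding spikes contribute order $n$ to an inner product, as (6) requires. Yet a spike uses only a fraction of order $1/\sqrt n$ of the trace.

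### 4.1 Linear Optimization

Each spike needs a correction that restores admissibility. We obtain it from the coherence-reducing reweighting of Cohen et al. [18], and include a proof.

**Lemma 3.** Let $\mathcal Z\subseteq\mathbb R^F$ be a subspace of dimension at most $d$, and let $\alpha>0$. For all but at most $d/\alpha$ indices $i\in F$ there is $c_i\in\mathbb R^F$ with

$$e_i-c_i\perp\mathcal Z,\qquad\|c_i\|_\infty\le\alpha,\qquad\|c_i\|^2\le\alpha.$$

*Proof.* Let $a_j\in\mathbb R^d$ be the rows of a matrix whose columns span $\mathcal Z$, and put $M_w=\sum_jw_ja_ja_j^\top$. For $\theta>0$, maximize $\sum_jw_j$ over $w\in[0,1]^F$ subject to

$$w_ja_j^\top(M_w+\theta I)^{-1}a_j\le\alpha\quad\text{for all }j.$$

Raising $w_j$ does not increase the other left-hand sides. So constraint $j$ is tight whenever $w_j<1$. The left-hand sides sum to at most $d$, so at most $d/\alpha$ weights are below $1$.

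The constraints say that $w_ja_ja_j^\top\preceq\alpha(M_w+\theta I)$. Let $\theta\to0$ along a convergent subsequence. We obtain $w$ and $M=M_w$ with $w_ja_j^\top M^+a_j\le\alpha$ for all $j$, and still at most $d/\alpha$ weights below $1$.

For $i$ with $w_i=1$, set $c_i(j)=w_ja_j^\top M^+a_i$. Then $\sum_jc_i(j)a_j=a_i$, which is the required orthogonality. Cauchy–Schwarz gives $|c_i(j)|\le\alpha$. Finally,

$$\|c_i\|^2\le\sum_jw_j(a_j^\top M^+a_i)^2=a_i^\top M^+a_i\le\alpha.\qquad∎$$

**Theorem 2.** For all sufficiently large $n$ and all $\epsilon<1/4$,

$$q_{\rm LO}(n,m,\epsilon)\ge\min\{\sqrt n/2000,\ m,\ n-m\}.$$

*Proof.* Suppose that an algorithm makes fewer queries. Start Algorithm 1 from $X=S=\frac14\mathbf 1$, so that $\Gamma=9n/16$. We keep a set $F$ of indices, initially $\{1,\dots,n\}$, and maintain the following conditions:

- $\operatorname{tr}X=\operatorname{tr}S=n/4$;
- $n/2\le\Gamma\le3n/4$;
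- $|F|\ge n/2$, and all entries of $X$ and $S$ indexed by $F$ lie in $[\frac18,\frac38]$.

Put $d=\lfloor\sqrt n/512\rfloor$, $\alpha=4d/n$ and $\lambda=4\sqrt n$. At a Newton query, the space $\mathcal U+\mathcal W+\operatorname{span}(\mathbf 1,X,S)$ has dimension at most $d$. Apply Lemma 3 to its restriction to $F$. At least $n/4$ indices qualify. Label six of them by $\mathbb Z_6$, extend $h_i=e_i-c_i$ by zero outside $F$, and set

$$X_i=X+\lambda h_i,\qquad S_i=S+\lambda(h_{i-1}+h_{i+1}).$$

Only entries in $F$ change, and none decreases by more than $2\lambda\alpha\le1/16$. The pairs are therefore positive and admissible, and their traces are unchanged.

The inner product $h_i\bullet h_k$ is within $3\alpha$ of $1$ if $i=k$, and within $3\alpha$ of $0$ otherwise. Also $h_i\perp x,s$. Hence

$$\big|x_i\bullet s_j-\Gamma-16n\cdot 1_{j=i\pm1}\big|\le6\alpha\lambda^2\le\sqrt n.$$

Thus (6) holds with $\gamma=n$. Moreover, $\Gamma$ changes by at most $\sqrt n$ per query, so it stays in its range.

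It remains to maintain $F$. Let $\Phi=\sum_{j\in F}\big((X(j)-\frac14)^2+(S(j)-\frac14)^2\big)$, which is initially zero. For the selected $i$, first apply only the corrections $-\lambda c_i$ and $-\lambda(c_{i-1}+c_{i+1})$. Since $h_k\perp\mathbf 1,X,S$, we have

$$|c_k\bullet(X-\tfrac14\mathbf 1)|=|X(k)-\tfrac14|\le\tfrac18,$$

and likewise for $S$. So $\Phi$ increases by at most $3\lambda/4+5\lambda^2\alpha\le4\sqrt n$.

Next remove the three spike indices from $F$ and add the spikes. Finally remove each index at which $X$ or $S$ has left $[\frac18,\frac38]$. Each removal of the last kind lowers $\Phi$ by at least $1/64$. After $t\le\sqrt n/2000$ queries, at most $3t+256t\sqrt n\le n/2$ indices have been removed.

At the end $\Delta=n/2>2\epsilon n$. By Lemma 2, the algorithm's estimate is wrong for some extension of the record. ∎

### 4.2 Semidefinite Optimization

To gain the factor $\log(1/\epsilon)$, the adversary must return to the same kind of state after every query. It keeps its pair $\mu$-central and controls the ratio

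$$\kappa=\frac{\Gamma}{n\mu},\qquad\text{for which}\qquad\Delta=(\kappa-1)n\mu.$$

Under a change of frame, $\mathcal U,X,x$ transform as primal objects and $\mathcal W,S,s$ as dual objects. In particular, $x$ and $s$ then denote the images of $X-I$ and $S-I$.

**Lemma 4.** Let $(X,S)$ be admissible with $\Gamma>0$. Suppose that in a frame $(G,\mu')$ both matrices are within $\frac14$ of $I$. Then there is an admissible $\mu'$-central pair whose value $\Gamma^+$ satisfies $|\Gamma^+-\Gamma|\le\sqrt{\Gamma\mu'}$.

*Proof.* Work in the frame, where $x\bullet s=\bar\Gamma:=\Gamma/\mu'$. Let $p$ be the projection of $x$ onto $\mathcal U^\perp$. Then $p\perp\mathcal W$ and $p\bullet s=\bar\Gamma$.

Take $V=\mathcal U$ if $\|p\|\le\sqrt{\bar\Gamma}$, and $V=\mathcal U+\mathbb Rp$ otherwise. Lemma 1 gives increments $\delta X\in V$ and $\delta S\in V^\perp$, each of norm at most $1$, that make the pair central. It remains admissible because $\mathcal U\subseteq V\subseteq\mathcal W^\perp$.

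The change in $\bar\Gamma$ is $s\bullet\delta X+x\bullet\delta S$. In the first case this equals $p\bullet\delta S$, which is at most $\sqrt{\bar\Gamma}$ in absolute value. In the second case $x\in V$, so the change equals $s\bullet\delta X$. The projection of $s$ onto $V$ then has norm $\bar\Gamma/\|p\|\le\sqrt{\bar\Gamma}$, which gives the same bound. Multiplying by $\mu'$ proves the claim. ∎

**Lemma 5.** An admissible $\mu$-central pair with $\kappa\ge64$ can be replaced by an admissible $\mu^+$-central pair with $\mu^+\ge\mu$ and $64\le\kappa^+\le128$.

*Proof.* Suppose $\kappa>128$. Put $\theta=1/(4\sqrt n)$ and $\mu'=(1+\theta)\mu$. In the frame $(X^{1/2},\mu')$ the pair is $(I,I/(1+\theta))$, so Lemma 4 applies. The relative change in $\Gamma$ is at most

$$\sqrt{\mu'/\Gamma}=4\theta\sqrt{(1+\theta)/\kappa}\le\theta/2.$$

Hence $\kappa$ is multiplied by a factor in $[\frac12,1-\frac\theta4]$. Repeat until $\kappa\le128$. ∎

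The next lemma replaces Lemma 3. Because spikes may now point in any direction, it tolerates a record of dimension proportional to $n$.

**Lemma 6.** Let $\mathcal Z\subseteq\mathcal S^n$ have dimension $1\le d\le n/72$ and orthogonal projector $\Pi$. There are orthonormal vectors $e_0,\dots,e_5$ such that, with $P_i=e_ie_i^\top$:

(a) $\|\Pi(P_i-I/n)\|\le6\sqrt d/n$ for every $i$;

(b) for every $D\in\mathcal S^n$ there is $E\in\mathcal S^n$ with $Ee_i=0$ for all $i$, $D+E\perp\mathcal Z$, and $\|E\|\le2\|\Pi D\|$.

*Proof.* Choose the six orthonormal vectors uniformly at random. Put $P=\sum_iP_i$ and $Q(Z)=(I-P)Z(I-P)$. The map $Q$ is an orthogonal projector on $\mathcal S^n$.

For a uniform unit vector $e$, the mean of $(e^\top Ze)^2$ is $((\operatorname{tr}Z)^2+2\|Z\|^2)/(n(n+2))$. Thus, for $\|Z\|=1$,

$$\mathbf E\,(Z\bullet(P_i-I/n))^2\le2/n^2,\qquad \mathbf E\,\|Z-QZ\|^2\le2\,\mathbf E\,\|PZ\|^2=12/n.$$

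Sum over an orthonormal basis $Z_1,\dots,Z_d$ of $\mathcal Z$. By Markov's inequality, with probability at least $1/3$ both

$$\sum_i\|\Pi(P_i-I/n)\|^2\le\frac{36d}{n^2}\quad\text{and}\quad\sum_k\|Z_k-QZ_k\|^2\le\frac{36d}{n}\le\frac12.$$

The first bound gives (a). The second shows that the symmetric operator $M=\Pi Q|_{\mathcal Z}$ has all eigenvalues at least $\frac12$. Then $E=-QM^{-1}\Pi D$ gives (b). ∎

**Theorem 3.** There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $0<\epsilon<1/3$,

$$q_{\rm SDO}(n,m,\epsilon)\ge\min\Big\{\frac{\sqrt n}{127}\ln\frac1{3\epsilon},\ \ cn,\ \ m,\ \ N-m\Big\}.$$

*Proof.* Suppose that an algorithm makes fewer queries. Start Algorithm 1 from $X=S=I/9$, for which $\mu=1/81$ and $\kappa=64$. We maintain an admissible central pair with $64\le\kappa\le128$, and show that each Newton query multiplies $\mu$ by at least $1-126/\sqrt n$.

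**Step 1: six admissible pairs.** Work in the pair's own frame, so that $X=S=I$, $\mu=1$ and $\Gamma=\kappa n$. Apply Lemma 6 to $\mathcal Z=\mathcal U+\mathcal W+\operatorname{span}(x,s)$, which has dimension $d\le2cn+2$. Put

$$\lambda=42\sqrt n,\quad \xi=1-\lambda/n,\quad\zeta=1-2\lambda/n,\quad\mu'=\xi\zeta,\quad B_i=P_{i-1}+P_{i+1},$$

and define the $\mu'$-central pairs

$$\widehat X_i=\xi(I-P_i-B_i)+\lambda P_i+\frac{\mu'}\lambda B_i,\qquad \widehat S_i=\zeta(I-P_i-B_i)+\frac{\mu'}\lambda P_i+\lambda B_i.$$

They satisfy

$$\widehat X_i-I=\lambda(P_i-I/n)-\xi P_i+(\mu'/\lambda-\xi)B_i,$$

$$\widehat S_i-I=\lambda(B_i-2I/n)-\zeta B_i+(\mu'/\lambda-\zeta)P_i.$$

Lemma 6(a) gives $\|\Pi P_k\|=O(n^{-1/2})$. It also shows that the projections of both differences onto $\mathcal Z$ have norm at most $12\lambda\sqrt d/n+O(n^{-1/2})$. This is at most $1/16$ when $c$ is small and $n$ is large.

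Lemma 6(b) now gives corrections $E_i,E_i'$ of norm at most $1/8$ that annihilate $e_0,\dots,e_5$, such that

$$X_i=\widehat X_i+E_i,\qquad S_i=\widehat S_i+E_i'$$

satisfy $X_i-I\perp\mathcal Z$ and $S_i-I\perp\mathcal Z$. On the orthogonal complement of the six vectors, $\widehat X_i$ and $\widehat S_i$ equal $\xi I$ and $\zeta I$, with $\xi,\zeta\ge\frac12$. The six pairs are therefore positive definite and admissible.

**Step 2: answering the query.** Orthogonality to $x$ and $s$ gives

$$x_i\bullet s_j=\kappa n+(X_i-I)\bullet(S_j-I).$$

The matrices $X_i-I-\lambda P_i$ and $S_j-I-\lambda B_j$ have norm $O(1)$. Every $e_k$ is an eigenvector of each of them, with eigenvalue in $[-1,0]$. Expanding the last inner product gives

$$\big|x_i\bullet s_j-\kappa n-\lambda^2\,1_{j=i\pm1}\big|\le3\lambda+O(1)\le4\lambda.\tag{8}$$

As $\lambda^2=1764n$, condition (6) holds with $\gamma=130n$. Returning to the original coordinates multiplies all these inner products by the same positive number. Theorem 1 thus supplies an answer and an index $i$ for which $(X_i,S_i)$ is admissible for the enlarged record.

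**Step 3: recentering.** Compose the frame of Step 1 with $(\widehat X_i^{1/2},\mu')$. The selected pair becomes $(I+E_i/\xi,\ I+E_i'/\zeta)$, so Lemma 4 applies. By (8), it gives an admissible $\mu'$-central pair with

$$\Gamma^+\ge\kappa n-4\lambda-\sqrt{130n}\ge\kappa n-5\lambda$$

in the units of Step 1. Since $\mu'\le1-\lambda/n$ and $\kappa\ge5$,

$$\kappa^+\ge\frac{\kappa-5\lambda/n}{1-\lambda/n}\ge\kappa\ge64.$$

Lemma 5 restores $\kappa\le128$ without decreasing $\mu$. Altogether $\mu$ has been multiplied by at least $\mu'\ge1-3\lambda/n=1-126/\sqrt n$.

**Step 4: conclusion.** After $t$ queries, and for large $n$,

$$\Delta\ge63n\mu\ge\tfrac79\,n\,e^{-127t/\sqrt n}>2\epsilon n.$$

By Lemma 2, the estimate is wrong for some extension of the record. ∎

Combining Theorem 3 with the short-step upper bound [2, 3] gives the following result.

**Corollary 1.** For $n\le m\le N-n$ and $2^{-\sqrt n}\le\epsilon\le1/6$,

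$$q_{\rm SDO}(n,m,\epsilon)=\Theta\big(\sqrt n\log(1/\epsilon)\big).$$

## 5 Application to Iterative Refinement

### 5.1 Refinement with Interior Point Subroutines

The refining problems of [4] shift and scale the iterate but keep the subspace $V$. Their Newton systems are therefore instances of (2), whether they are solved classically or by a quantum linear solver followed by tomography. Dividing the bound of Corollary 1 by the number of refining problems gives the next statement.

**Corollary 2.** In the range of Corollary 1, suppose that a deterministic IR method accesses $\mathcal A$ only through the queries of Definition 2 and uses $O(\log\log(1/\epsilon))$ refining problems. Then on some normalized instance, initializing and solving one of these problems takes

$$\Omega\left(\frac{\sqrt n\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$

queries.

Taking $\epsilon=2^{-\sqrt n}$ shows that no initialization rule in this model guarantees $o(n/\log n)$ Newton systems per refining problem.

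### 5.2 Refinement with a Limited-Precision SDO Oracle

The oracle in [4] must reach a fixed *absolute* gap on a problem whose initial gap grows. The relative precision demanded of it therefore increases during the run. We now consider an oracle whose precision is fixed relative to the size of the correction being sought. We also let the caller rescale by any congruence.

**Definition 4.** A *$\delta$-precise SDO oracle*, where $0<\delta\le1$, receives a frame, a pair $(X,S)$ and a target $\nu\ge0$. In that frame it returns $X^+,S^+\succeq0$ with $X^+S^+=\nu I$. The residual (4) of this pair, taken with respect to the primal and dual affine spaces, must be at most

$$\delta\big(\|X^*-X\|+\|S^*-S\|\big)$$

for every feasible pair $(X^*,S^*)$ with $X^*S^*=\nu I$.

The target $\nu=0$ asks for an optimal solution of the refining problem at $(X,S)$. A target $\nu>0$ asks for a point on its central path. An IR scheme must work with every oracle that meets this guarantee.

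**Theorem 4.** Every deterministic scheme that estimates $z(V)$ within $\epsilon n$ from a $\delta$-precise SDO oracle makes at least $\delta\,q_{\rm SDO}(n,m,\epsilon)$ calls in the worst case. For $\delta=10^{-2}$, there is such a scheme with $O(\sqrt n\log(1/\epsilon))$ calls. For this $\delta$, and in the range of Corollary 1, the optimal number of calls is therefore $\Theta(\sqrt n\log(1/\epsilon))$.

*Proof.* **Lower bound.** We simulate the oracle. In a frame $(G,\mu)$, evaluating the map $T$ of (3) takes one orthogonal projection onto the image of $V$. This is one Newton query, with $Hu=\mu(GG^\top)^{-1}u(GG^\top)^{-1}$.

Put $Z_0=(X-S)/2$ and run Halpern's iteration

$$Z_{k+1}=\tfrac1{k+2}Z_0+\tfrac{k+1}{k+2}T(Z_k).$$

Lieder [19] proved that, for a nonexpansive map $T$ on a Hilbert space and any fixed point $Z^*$,

$$\|Z_k-T(Z_k)\|\le\frac{2\|Z_0-Z^*\|}{k+1}.$$

Apply this with $Z^*=(X^*-S^*)/2$. By (4), the pair belonging to $Z_k$ is a valid answer for $k=\lfloor1/\delta\rfloor$. Each call can thus be answered with at most $1/\delta$ queries.

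**Upper bound.** Suppose that the current pair is $\mu$-central and has residual at most $\eta\le10^{-2}$ in its own frame. Let $\mu'$ be either $\mu$ or $(1-\eta/\sqrt n)\mu$, and put $a=\sqrt{\mu/\mu'}$. Call the oracle with $\nu=1$ in the frame $((X/a)^{1/2},\mu')$.

In this frame $X=S=aI$ and $\|aI-I\|\le\eta$. Both affine spaces pass within $3\eta$ of $I$. Lemma 1 gives a fixed point with $\|Z^*\|\le6\eta$, whose two matrices are within $9\eta$ of $I$. The parameter $Z$ of the returned pair therefore satisfies

$$\|Z-T(Z)\|\le20\delta\eta=\eta/5.$$

The map $T$ is nonexpansive, and it is $\frac12$-Lipschitz within distance $\frac14$ of $Z^*$. Following the segment from $Z^*$ to $Z$ gives

$$\|Z-T(Z)\|\ge\tfrac12\min\{\|Z-Z^*\|,\tfrac14\}.$$

Hence $\|Z\|\le7\eta$, and both returned matrices have eigenvalues at least $0.93$. The new pair is $\mu'$-central and has residual at most $\eta/4$ in its own frame.

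Start from $(I,I)$ with $\eta=10^{-2}$. After $O(\sqrt n\log(1/\epsilon))$ calls we have $\mu\le\epsilon/2$. Another $O(\log(1/\epsilon))$ calls with $\mu'=\mu$ bring the residual below $\eta=\min\{\epsilon/20,10^{-2}\}$.

By Lemma 1, the feasible central point $X(\mu)$ then satisfies $(1-3\eta)X\preceq X(\mu)\preceq(1+3\eta)X$. Also $0\le\operatorname{tr}X(\mu)-z(V)\le n\mu$ and $\operatorname{tr}X(\mu)\le2n$. Together these give $|\operatorname{tr}X-z(V)|\le8\eta n+n\mu\le\epsilon n$. ∎

### 5.3 Comparison to existing lower bounds

| Reference | Algorithms covered | Lower bound |
|---|---|---|
| [9] | A class of long-step primal-dual methods for LO | $\Omega(n^{1/3})$ |
| [10] | Short-step primal-dual methods | $\Omega(\sqrt n\log(1/\epsilon))$ |
| [11] | Methods that closely follow the LO central path | $\widetilde\Omega(\sqrt n)$ |
| Theorem 2 | All deterministic query algorithms for LO | $\Omega(\sqrt n)$ for $\epsilon<1/4$ |
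| Theorem 3 | All deterministic query algorithms for SDO | $\Omega(\min\{\sqrt n\log(1/\epsilon),n\})$ |

*Table 1: Lower bounds on iterations or queries, for the worst choice of $m$.*

## 6 Conclusion

For accuracies down to $2^{-\sqrt n}$, no deterministic way of combining Newton systems improves on the short-step IPM by more than a constant factor in the worst case. The same count is optimal for IR with an SDO oracle of fixed relative precision. In this range, refinement can lower the precision required of each solve, but not the order of the number of solves.

The results have three limits. First, they concern black-box access with classical answers. They do not bound the running time of algorithms that inspect the entries of $\mathcal A$ or query it in superposition.

Second, they concern deterministic algorithms. Comparing Theorem 2 with [15] at $m\approx\sqrt n$ shows that randomization does help when $m$ is small. We do not know whether it helps when $m$ is proportional to $n$.

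Third, $N$ exact queries determine $V$, so the bound $\sqrt n\log(1/\epsilon)$ cannot persist for all $\epsilon$. We have proved it up to order $n$ queries for SDO, and only without the logarithmic factor for LO. It remains open whether the complexity is $\Theta(\min\{\sqrt n\log(1/\epsilon),N\})$ for all $\epsilon$ when $m=\lfloor N/2\rfloor$.
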